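# How Far Largest Distance Bisection Can Be Improved on Random Separable Concave Programs with a Fractional Budget

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xue, Xu and Xu tested the largest distance bisection (**LDB**) on random separable quadratic programs with one budget equation, and reported that it is faster than ω-subdivision. Their budget is an integer, which makes the first relaxation exact. We keep their objective and take the budget $\lfloor\alpha n\rfloor+\theta$, where $1/8<\alpha<7/8$, $0<\theta<1$ and the tolerance $0<\varepsilon<\theta(1-\theta)/2$ are fixed. Put $\gamma=\theta(1-\theta)/2-\varepsilon$ and $\mu=\min\{\theta,1-\theta\}$. The following statements hold in probability as $n\to\infty$. The smallest rectangular branch and bound tree has $\exp((1+o(1))\pi\sqrt{\gamma n/3})$ leaves, even if moment relaxations of degree $o(\sqrt n)$ replace the linear ones. With linear relaxations and an optimal initial incumbent, the tree of LDB (cutting at the point of largest distance) is larger than that of ω-subdivision by a factor of exact order $n^{\mu/2}$. Up to a factor $\ln^2n$, the best possible improvement over LDB is $n^{(1+\mu)/2}$, and an explicit rule attains it.

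*Mathematics subject classification:* 90C26, 90C20, 65K05, 60C05.

*Key words:* Branch and bound algorithm, Separable programming, Largest distance bisection, ω-subdivision, Average-case lower bound.

## 1. Introduction

Rectangular branch and bound is a standard method for separable concave programming, that is, for maximizing a sum of univariate convex functions over a polytope. On each rectangle the functions are replaced by their secants and a linear program is solved. The work is governed by the number of rectangles, which depends on the subdivision rule.

The method goes back to Falk and Soland (1969) [6]. Cutting through the solution of the linear program is known as ω-subdivision, and the convergence theory of such rules can be found in [10]. Shectman and Sahinidis (1998) gave a finite variant in [13]. Xue, Xu and Xu (2004) proposed in [14] the largest distance bisection (**LDB**), which selects the variable whose secant is farthest from its function. We consider the version used in their large scale runs, called Meth2 there, which cuts where this distance is attained.

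The evidence in [14] that LDB is efficient, and faster than ω-subdivision, comes from the problems

$$\max\Big\{f(x)=\sum_{i=1}^n\big(\tfrac12a_ix_i^2+b_ix_i\big)\ \Big|\ \sum_{i=1}^nx_i=k+\theta,\ x\in[0,1]^n\Big\}\tag{P}$$

with $k+\theta=1$. The coefficients are independent, $a_i$ is uniform on $[1,2]$, and $b_i$ is uniform on $[-1,1]$. We omit additive constants. When the budget $k+\theta$ is an integer, every vertex of the feasible set is a 0–1 vector, at which the secants agree with $f$. In exact arithmetic no subdivision is then needed.

In this paper we determine what happens when the budget is fractional. Throughout, we fix

$$\tfrac18<\alpha<\tfrac78,\qquad 0<\theta<1,\qquad 0<\varepsilon<\Delta:=\tfrac12\theta(1-\theta),\tag{1.1}$$

and put $k=\lfloor\alpha n\rfloor$, $\gamma=\Delta-\varepsilon$ and $\mu=\min\{\theta,1-\theta\}$. For positive random variables, $X\lesssim Y$ means that $X/Y$ is bounded in probability as $n\to\infty$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$.

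Let $N^*$ be the least number of rectangles that cover the feasible set and whose linear bounds exceed the optimal value by at most $\varepsilon$. It is a lower bound for every subdivision rule. Let $N_{\rm LDB}$ and $N_\omega$ be the numbers of leaves generated by the two rules when the initial incumbent is optimal. We prove that $\ln N^*/\sqrt n\to\pi\sqrt{\gamma/3}$ in probability, and that

$$\frac{N_{\rm LDB}}{N_\omega}\asymp n^{\mu/2},\qquad \frac{n^{(1+\mu)/2}}{\ln^2n}\lesssim\frac{N_{\rm LDB}}{N^*}\lesssim n^{(1+\mu)/2}.\tag{1.2}$$

Thus the ranking reported in [14] is reversed on these problems, and no rule can gain more than a polynomial factor over LDB. A new rule, the parity subdivision, comes within a factor $O(\ln^2n)$ of $N^*$. The constant $\pi\sqrt{\gamma/3}$ is unchanged by moment relaxations of degree $o(\sqrt n)$. The difficulty lies in the method, since (P) can be solved by sorting.

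The closest earlier results concern 0–1 programs. The obstruction caused by a fractional budget is that of Jeroslow [11], and Chvátal [4] proved exponential lower bounds for random knapsacks with very large coefficients. Dey, Dubey and Molinaro [5] proved polynomial upper bounds for random packing problems with a fixed number of constraints. Borst et al. [2] refined their argument to upper bounds of the form ${\rm poly}(n)\exp(O(\sqrt{nG}))$, where $G$ is the integrality gap. It is noted in [3] that a fractional right-hand side can keep $G$ constant. These works do not give matching lower bounds or separate branching rules, and we know of no earlier estimate of the precision (1.2) for spatial branch and bound on random problems.

As in [2, 5], we count 0–1 vectors of small reduced cost. Our constant is the Hardy–Ramanujan constant [9] for partitions of $\gamma n/2$. Counting through independent variables and a local limit theorem is a known device (see [1, 7]). The extension to moment relaxations uses a theorem of Grigoriev [8].

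Section 2 describes the algorithm and proves the counting lemma. Section 3 gives the lower bounds for all subdivisions. Section 4 analyses the three rules, and Section 5 contains the conclusions.

## 2. The Branch and Bound Algorithm and the Test Problems

Let $S_0=[0,1]^n$ and $V=\{x\mid\sum_ix_i=k+\theta\}$, and let $f^*$ be the optimal value of (P). On a rectangle $S=\prod_i[l_i,u_i]\subseteq S_0$, the linear overestimate of $f$ is

$$g^S(x)=f(x)+\sum_i\tfrac12a_i(x_i-l_i)(u_i-x_i).\tag{2.1}$$

We call $S$ *live* if $g^S(x)>f^*+\varepsilon$ for some $x\in V\cap S$, and *fathomed* otherwise. A rectangle containing a live rectangle is live.

**Algorithm 1. Branch and Bound with an Optimal Incumbent**

**Step 0.** *Start with the list $\{S_0\}$.*

**Step 1.** *If every rectangle in the list is fathomed, stop.*

**Step 2.** *Replace a live rectangle by the two rectangles given by the subdivision rule, and go to Step 1.*

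For a rule $R$, let $N_R$ be the length of the final list. It equals one plus the number of live rectangles generated. Since $N^*$ is the least number of fathomed rectangles covering $V\cap S_0$, we have $N^*\le N_R$.

The algorithm of [14] discards only fathomed rectangles, so our lower bounds apply to it under any node selection. The bound $N^*$ also remains valid if rectangles are shrunk without losing feasible points.

Put $s_i=a_i/2+b_i$, so that the $i$th term of $f$ is $s_ix_i-\frac12a_ix_i(1-x_i)$. Almost surely the $s_i$ are distinct, and so are the $a_i$. A vertex of $V\cap S_0$ has $k$ ones, one coordinate $\theta$, and zeros elsewhere. Once the fractional coordinate is chosen, the ones are best placed at the largest remaining $s_i$. Hence $f^*$ is found by sorting.

Let $\lambda$ be the $(k+1)$st largest $s_i$, and let $z$ be the indicator vector of the $k$ largest. Define

$$r_i=s_i-\lambda,\qquad U=s^Tz+\theta\lambda,\qquad\Gamma=U-f^*-\varepsilon,$$

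$$\ell(x)=\sum_ir_i(z_i-x_i)=\sum_i|r_i|\,|x_i-z_i|\qquad(x\in S_0).$$

On $V$ we have

$$U-f(x)=\ell(x)+\sum_i\tfrac12a_ix_i(1-x_i).\tag{2.2}$$

Let $p_i$ be the linear interpolant of $\frac12a_ix_i(1-x_i)$ at $l_i$ and $u_i$. Then $S$ is live if and only if

$$\ell(x)+\sum_ip_i(x_i)<\Gamma\quad\text{for some }x\in V\cap S.\tag{2.3}$$

We rescale by

$$\beta=\pi\sqrt{\frac n{12\gamma}},\qquad M=\frac n{2\beta},\qquad w_i=\beta r_i,\qquad q_i=\frac1{1+e^{|w_i|}}.$$

Both $\beta$ and $M$ have order $\sqrt n$, and $M\pi^2/6=\beta\gamma$. For $F\subseteq[n]=\{1,\dots,n\}$ put

$$\Phi(F)=\sum_{i\in F}\ln(1+e^{-|w_i|}),\qquad A(x)=\beta(\Gamma-\ell(x)),\qquad Z=\frac{e^{\beta\Gamma+\Phi([n])}}{\sqrt n}.$$

All tree sizes will be expressed through $Z$.

The density of $s_i$ is supported on $[-1/2,2]$. It equals $1/2$ on $[0,3/2]$ and is smaller on the two tails, each of which has mass $1/8$. The upper $\alpha$-quantile is therefore $\lambda_\alpha=7/4-2\alpha\in(0,3/2)$. Given $s=(s_1,\dots,s_n)$, the $a_i$ are independent, and $a_i$ is uniform on $[1,2]$ whenever $s_i\in[0,3/2]$.

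**Lemma 2.1.** *For every $\delta>0$ there is $K$ such that, for all large $n$, the following hold with probability at least $1-\delta$.*

*(R1) $|\lambda-\lambda_\alpha|\le K/\sqrt n$.*

*(R2) Every interval $I$ of length $|I|\ge1/\ln n$ contains at most $2M|I|$ of the $w_i$. If also $I\subseteq[-2\ln n,2\ln n]$, it contains at least $M|I|/2$ of them.*

*(R3) The numbers $\sum_i(1-2z_i)q_i$, $\ \sum_i|w_i|q_i-\beta\gamma$ and $\Phi([n])-\beta\gamma$ have absolute value at most $Kn^{1/4}$.*

*(R4) $\gamma\le\Gamma\le\gamma+4n^{-1/4}$.*

*Proof.* Chebyshev's inequality for the numbers of $s_i$ exceeding $\lambda_\alpha\pm K/\sqrt n$ gives (R1).

Condition on such a $\lambda$. The $k$ values above it and the $n-k-1$ values below it form independent samples from the two conditioned distributions. Hence the expected density of the nonzero $w_i$ is at most $M(1+O(n^{-1/2}))$ everywhere. It equals $M(1+O(n^{-1/2}))$ on an interval $|w|\le c\sqrt n$ with $c>0$. Chernoff's bound, applied to the cells of a grid of mesh $1/(10\ln n)$, gives (R2) with probability tending to one.

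If $h$ is bounded and decays exponentially, then $\sum_ih(w_i)$ has conditional mean $M\int h+O(1)$ and conditional variance $O(\sqrt n)$. The integrals over $\mathbb R$ of

$$\frac{-{\rm sign}\,w}{1+e^{|w|}},\qquad\frac{|w|}{1+e^{|w|}},\qquad\ln(1+e^{-|w|})$$

are $0$, $\pi^2/6$ and $\pi^2/6$. Chebyshev's inequality gives (R3), after enlarging $K$.

Since $f^*$ is attained at a vertex, (2.2) gives $U-f^*\ge\Delta$. With probability tending to one, some $j$ has $a_j\le1+n^{-1/4}$ and $n^{-1/4}<\lambda_\alpha-s_j\le2n^{-1/4}$. Under (R1) we then have $z_j=0$, and (2.2) at $z+\theta e_j$ gives $U-f^*\le\Delta+4n^{-1/4}$. This proves (R4). ∎

An instance satisfying (R1)–(R4) is called *regular*. From now on $n$ is large, and $c,C$ are positive constants that may depend on $\alpha,\theta,\varepsilon,K$. On a regular instance,

$$|r_i|\le2,\qquad\Gamma<\Delta\le\tfrac18,\qquad\ln Z=\pi\sqrt{\gamma n/3}+O(n^{1/4}).\tag{2.4}$$

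Write $|y|$ for the number of ones in $y\in\{0,1\}^n$. For an integer $d$ and a real $t$, let

$$Y(F,d,t)=\{y\in\{0,1\}^n\mid y_i=z_i\ (i\in F),\ \ |y|=d,\ \ A(y)>t\}.$$

**Lemma 2.2.** *On a regular instance the following hold.*

*(a) $|Y(F,d,t)|\le\sqrt n\,Ze^{-t-\Phi(F)}$. If $\Phi(F)\le n^{1/4}$, the factor $\sqrt n$ can be replaced by $C$. Consequently, for all $F,d,t$,*

$$|Y(F,d,t)|\le CZe^{-t-3\Phi(F)/4}.\tag{2.5}$$

*(b) For each constant $L$ there is $c_L>0$ such that $|Y(F,d,t)|\ge c_LZe^{-t}$ whenever $\Phi(F)\le L$, $d\in\{k,k+1\}$ and $0\le t\le\ln n$.*

*Proof.* Let $X$ be a random 0–1 vector that agrees with $z$ on $F$ and whose other coordinates differ from $z_i$ independently, with probabilities $q_i$. Each possible value $y$ has probability

$$e^{-\beta\ell(y)-\Phi([n])+\Phi(F)}=\frac{e^{A(y)+\Phi(F)}}{\sqrt n\,Z}.$$

Therefore

$$|Y(F,d,t)|=\sqrt n\,Ze^{-\Phi(F)}\,{\rm E}\big[e^{-A(X)};\ |X|=d,\ A(X)>t\big].\tag{2.6}$$

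This gives the first inequality.

Suppose $\Phi(F)\le n^{1/4}$. Then $F$ contains $O(n^{1/4})$ indices with $|w_i|\le1$. By (R2), each of $[1/2,1]$ and $[-1,-1/2]$ contains at least $c\sqrt n$ values $w_i$ with $i\notin F$. Pairing these values gives

$$\sum_{i\notin F,\ |w_i|\le1}q_i(1-q_i)(\xi+\eta w_i)^2\ge c\sqrt n\,(\xi^2+\eta^2).\tag{2.7}$$

For real $t'$, let $\chi$ be the characteristic function of $\Xi=(|X|-d,\ A(X)-t')$. Note that $A(X)$ equals $\sum_iw_iX_i$ plus a constant, and that $1-\cos v\ge cv^2$ for $|v|\le\pi+1$. For $|\xi|\le\pi$ and $|\eta|\le1$ we obtain

$$|\chi(\xi,\eta)|\le\exp\Big(-\sum_{i\notin F}q_i(1-q_i)\big(1-\cos(\xi+\eta w_i)\big)\Big)\le e^{-c\sqrt n(\xi^2+\eta^2)}.\tag{2.8}$$

If $h(v)=\int_{-1}^1\hat h(\eta)e^{{\rm i}\eta v}d\eta$ with $\hat h$ continuous, then

$${\rm E}\big[h(A(X)-t');\ |X|=d\big]=\frac1{2\pi}\int_{-\pi}^{\pi}\int_{-1}^1\hat h(\eta)\chi(\xi,\eta)\,d\eta\,d\xi.\tag{2.9}$$

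The function $h_0(v)=(\sin(v/4)/(v/4))^4$ has this form, is nonnegative, and is bounded away from zero on $[-1,1]$. Thus (2.8) and (2.9) give

$$\Pr(|X|=d,\ |A(X)-t'|\le1)\le C/\sqrt n$$

for all $d,t'$. Summing over unit intervals in (2.6) proves the second inequality of (a). When $\Phi(F)>n^{1/4}$ we have $\sqrt n\,e^{-\Phi(F)/4}\le C$, so (2.5) follows.

For (b), take $h(v)=(1-v^2/R^2)h_0(v)$, where the absolute constant $R$ is so large that $\int h>0$. This integrable function also has its Fourier transform supported in $[-1,1]$. It is at most the indicator function of $[-R,R]$. Take $t'=t+R+1$.

We have $\sum_{i\in F}q_i\le L$. Splitting at $|w_i|=2\ln n$ gives $\sum_{i\in F}|w_i|q_i\le2L\ln n+1$. By (R3) and (R4), the mean of $n^{-1/4}\Xi$ is therefore bounded. Its covariance matrix is bounded above by (R2) and is uniformly positive definite by (2.7). The third absolute moments of its centered independent summands total at most

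$$Cn^{-3/4}\sum_i(1+|w_i|)^3q_i=O(n^{-1/4}).$$

By Lyapunov's estimate, its characteristic function differs by $o(1)$, uniformly on bounded sets, from that of the Gaussian density $\psi$ with the same mean and covariance.

Rescale $(\xi,\eta)$ by $n^{1/4}$ in (2.9), and use (2.8) to bound the tails. The right side of (2.9) becomes $n^{-1/2}(\psi(0)\int h+o(1))$, and $\psi(0)$ is bounded away from zero. Hence the event $|X|=d$, $t<A(X)\le t+2R+1$ has probability at least a constant times $n^{-1/2}$. Now (2.6) gives (b). ∎

## 3. Lower Bounds for All Rectangle Subdivisions

Counting vertices cannot bound $N^*$. On a regular instance the $n$ rectangles $\{x\in S_0\mid x_j=\theta\}$ are fathomed, and they contain all vertices of $V\cap S_0$. We use the volumes of certain faces instead.

For $|y|=k$, the face

$$\{x\in V\cap S_0\mid x_i=1\text{ whenever }y_i=1\}$$

is a simplex of dimension $n-k-1\ge n/9$. Let ${\rm vol}_y$ be the uniform probability measure on it. We say that $S$ *serves* $y$ if ${\rm vol}_y(S)>e^{-\sqrt n}$. Put $\kappa=9/\sqrt n$.

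**Lemma 3.1.** *Let the instance be regular.*

*(a) If $S$ serves $y$, then $u_i=1$ whenever $y_i=1$, and $\sum_{y_i=0}l_i\le\kappa$.*

*(b) Let $Y\subseteq Y(\emptyset,k,0)$. If $N$ rectangles cover $V\cap S_0$ and each serves at most $J$ members of $Y$, then $N\ge|Y|/(J+1)$.*

*Proof.* The first claim holds because $S$ meets the face. The part of the face where $x\ge l$ is empty or is a homothetic copy with ratio $1-\theta^{-1}\sum_{y_i=0}l_i$. Thus

$${\rm vol}_y(S)\le\exp\Big(-\frac n9\sum_{y_i=0}l_i\Big),$$

which proves (a).

By Lemma 2.2(a) and (2.4), $|Y|\le CZ\le e^{\sqrt n}$. Hence $\sum_{y\in Y}{\rm vol}_y(S)\le J+1$ for each rectangle of the cover. The sum of these quantities over the cover is at least $|Y|$. ∎

**Theorem 3.2.** *On a regular instance, $N^*\ge cZn^{-\mu/2}$.*

*Proof.* Suppose first that $\mu=\theta$. Let

$$F=\{i\mid|w_i|>\tfrac12\ln n\},\qquad t=\tfrac12\theta\ln n+3\beta\kappa,\qquad Y=Y(F,k,t).$$

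By (R2), $\Phi(F)\le C$. Since $\beta\kappa$ is a constant, Lemma 2.2(b) gives $|Y|\ge cZn^{-\theta/2}$.

Suppose that $S$ serves two distinct vectors $y,y'\in Y$. Choose $j$ with $y_j=0$ and $y'_j=1$. Then $u_j=1$ and $j\notin F$. Set $x_i=1$ at the ones of $y$, set $x_i=l_i$ at the zeros of $y$ other than $j$, and determine $x_j$ from the budget equation. By Lemma 3.1(a), $l_j\le x_j\le\theta$, so $x\in V\cap S$.

We have $p_i(x_i)=0$ at the ones of $y$. At its zeros we have $p_i(x_i)\le l_i$, where for $i=j$ we use $p_j(1)=0$. Therefore

$$\ell(x)+\sum_ip_i(x_i)\le\ell(y)+\theta|r_j|+2\kappa+\kappa\le\ell(y)+t/\beta<\Gamma,$$

and $S$ is live. So a fathomed rectangle serves at most one member of $Y$, and Lemma 3.1(b) gives $N^*\ge|Y|/2$.

If $\mu=1-\theta$, exchange the roles of 0 and 1 in Lemma 3.1 and in this argument. The vectors then have $k+1$ ones, the faces are given by $x_i=0$ whenever $y_i=0$ and have dimension $k\ge n/9$, and $1-\theta$ replaces $\theta$. Lemma 2.2(b) applies with $d=k+1$. ∎

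We next allow much stronger bounds. For $D\ge2$, the *moment bound of degree $D$* on $S$ is the supremum of $\mathcal L(f)$ over the linear functionals $\mathcal L$ on polynomials of degree at most $D$ such that

$$\mathcal L(1)=1,\qquad\mathcal L\Big(\big(\textstyle\sum_ix_i-k-\theta\big)P\Big)=0,\qquad\mathcal L(QP^2)\ge0.\tag{3.1}$$

Here $P$ is any polynomial and $Q$ is any product, possibly empty, of factors $x_i-l_i$ and $u_i-x_i$, subject to the degree limit. These conditions include the RLT and Lasserre constraints of degree $D$. Define $N_D^*$ like $N^*$, using this bound. By (2.1), the moment bound is at most the linear bound, so $N_D^*\le N^*$.

We use the following case of Grigoriev's theorem [8]; see [12] for another proof. *If $D\le\rho\le D+2$, there is a linear functional $\mathcal G$ on the polynomials in $\xi_1,\dots,\xi_{2D+2}$ modulo $\xi_i^2=\xi_i$ such that $\mathcal G(1)=1$, and such that $\mathcal G((\sum_i\xi_i-\rho)P)=0$ and $\mathcal G(P^2)\ge0$ whenever $\deg P\le D$.*

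**Theorem 3.3.** *Let $2\le D=o(\sqrt n)$, and fix $c_0<\pi\sqrt{\gamma/3}$. Then $N_D^*\ge e^{c_0\sqrt n}$ with probability tending to one.*

*Proof.* Fix $0<\delta<\gamma$. By Lemma 2.1 we may assume regularity for both tolerances $\varepsilon$ and $\varepsilon+\delta$. Let

$$Y=\{y\in\{0,1\}^n\mid|y|=k,\ \ell(y)<\Gamma-\delta\}.$$

Lemma 2.2 for the second tolerance gives $\ln|Y|=\pi\sqrt{(\gamma-\delta)n/3}+o(\sqrt n)$.

If $y,y'\in Y$ differ exactly on the set $E$, then

$$\sum_{i\in E}|r_i|\le\ell(y)+\ell(y')\le\tfrac14.\tag{3.2}$$

Fix $y$. For $\sigma,\eta>0$ and $0<\tau\le1$, the number of $y'\in Y$ with $|E|\le2\eta\sqrt n$ is therefore at most

$$e^{2\eta\sigma\sqrt n+\tau\beta/4}\prod_i(1+e^{-\sigma-\tau|w_i|})\le\exp\big(2\eta\sigma\sqrt n+\tau\beta/4+CMe^{-\sigma}/\tau\big),$$

where we used (R2). Choose $\tau$, then $\sigma$, then $\eta$, so that this is at most $e^{\delta\sqrt n}$.

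Suppose that $S$ serves $y,y'\in Y$ with $|E|>2\eta\sqrt n$. By Lemma 3.1(a), its sides indexed by $E$ contain $[\kappa,1]$. Half of $E$ consists of ones of $y$ and half of zeros. Let $J$ contain the $D+1$ indices of smallest $|r_i|$ from each half. By (3.2), $\sum_{i\in J}|r_i|=o(1)$.

Substitute $x_i=\kappa+(1-\kappa)\xi_i$ for $i\in J$, $x_i=1$ at the other ones of $y$, and $x_i=l_i$ at its other zeros. Since $D\kappa=o(1)$, the budget equation becomes $\sum_{i\in J}\xi_i=\rho$ with $\rho=D+1+\theta+o(1)$. Let $\mathcal L$ be this substitution followed by $\mathcal G$.

Each factor $x_i-l_i$ or $u_i-x_i$ becomes a nonnegative combination of the idempotents $1$, $\xi_i$ and $1-\xi_i$. Hence $QP^2$ becomes a nonnegative combination of squares of polynomials of degree at most $D$, and (3.1) holds.

For $i\in J$ we have $0\le\mathcal L(x_i)\le1$ and $\mathcal L(x_i(1-x_i))\le\kappa$. Thus (2.2) gives

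$$U-\mathcal L(f)\le\ell(y)+\sum_{i\in J}|r_i|+3\kappa+(2D+2)\kappa<\Gamma.$$

The moment bound on $S$ therefore exceeds $f^*+\varepsilon$.

It follows that each rectangle of an admissible cover serves at most $e^{\delta\sqrt n}$ members of $Y$. Apply Lemma 3.1(b) and take $\delta$ small. ∎

## 4. Three Rectangle Subdivisions

Two of the rules will cut only at $\theta$. A *$\theta$-rectangle* has each side equal to $[0,1]$ (a *free* variable), to $[0,\theta]$ (*label* 0), or to $[\theta,1]$ (*label* 1). A *witness* for it is a vertex $x$ of $V\cap S_0$ with $A(x)>0$ whose non-free coordinates equal their labels.

**Lemma 4.1.** *On a regular instance, a $\theta$-rectangle is live if and only if it has a witness. In that case its linear program has a unique solution. This solution is the witness obtained by filling the free variables in order of decreasing $s_i$.*

*Proof.* At a witness all $p_i$ vanish, so (2.3) holds.

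Conversely, let $x$ be a vertex of $V\cap S$ satisfying the inequality in (2.3). A non-free coordinate equal to $\theta$ would have $p_i(x_i)\ge\Delta>\Gamma$, so there is none. All coordinates but at most one are at an end of their side, and hence are 0 or 1. The remaining coordinate equals $\theta$ by the budget equation, so it is free. Thus $x$ is a witness.

This applies to every optimal vertex of a live rectangle. The last assertion follows because the slopes $s_i$ of the free variables are distinct. ∎

### ω-subdivision

This rule selects the variable with the largest secant error at the solution $\bar x$ of the linear program, and cuts through $\bar x$.

**Theorem 4.2.** *On a regular instance, $cZn^{(1-\mu)/2}\le N_\omega\le CZn^{(1-\mu)/2}$.*

*Proof.* Number the variables so that $s_1>\dots>s_n$. By Lemma 4.1 and induction, the rule generates only $\theta$-rectangles and always cuts the fractional coordinate $j$ of $\bar x$.

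At a live node, $j$ and the non-free indices form an interval $[j_1,j_2]$ containing $k+1$. Moreover, $\bar x$ equals 1 to the left of this interval and 0 to its right. Indeed, this holds at the root. By Lemma 4.1, a live child with label 0 has fractional index $j_2+1$, and a live child with label 1 has fractional index $j_1-1$.

Thus $\bar x$ is a vertex with $A(\bar x)>0$ of one of two types:

- $j>k$, and $\bar x_i=0$ for all $i>j$;
- $j\le k$, and $\bar x_i=1$ for all $i<j$.

Different live nodes have different solutions. Either they have opposite labels at some index, or one descends from the other and has a label at the other's fractional index.

Every vertex $x$ of these types with $A(x)>0$ occurs. Follow its coordinates down the tree. It remains a witness until we reach a node that branches on its fractional index $j$. If $j>k$, the solution $\bar x$ at that node agrees with $x$ at all indices from $j_1$ onward, and equals 1 before $j_1$. The budget equation forces $\bar x=x$. The case $j\le k$ is symmetric.

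Rounding coordinate $j$ to $z_j$ now gives the exact formula

$$N_\omega-1=\sum_{j>k}\big|Y(\{i\ge j\},k,\theta|w_j|)\big|+\sum_{j\le k}\big|Y(\{i\le j\},k+1,(1-\theta)|w_j|)\big|.$$

For $j>k$, (R2) gives $\Phi(\{i\ge j\})\ge cMe^{-|w_j|}-1$; the inequality is trivial when $|w_j|>\ln n$. By (2.5) and (R2), the first sum is at most

$$CZM\sum_{\nu=0}^\infty\exp(-\theta\nu-cMe^{-\nu})\le CZM^{1-\theta}.$$

At least $M/2$ indices $j>k$ have $\frac12\ln n\le|w_j|\le\frac12\ln n+1$. For these, $\Phi(\{i\ge j\})\le C$, so each contributes at least $cZn^{-\theta/2}$ by Lemma 2.2(b). The first sum therefore has order $Zn^{(1-\theta)/2}$. In the same way the second has order $Zn^{\theta/2}$. ∎

### Largest distance bisection

For (P), the largest distance in variable $i$ is $a_i(u_i-l_i)^2/8$, and it is attained at the midpoint. Since $a_i/4<a_j$ for all $i,j$, LDB works in rounds. In each round it halves every side once, in order of decreasing $a_i$.

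**Theorem 4.3.** $N_{\rm LDB}\asymp Z\sqrt n$.

*Proof.* We work on regular instances. When variable $j$ is about to be cut in the first round, the set of uncut variables is $F_j=\{i\mid a_i\le a_j\}$. We describe a rectangle of this round with uncut set $F$ by a vector $y$. Put $y_i=0$ for the side $[0,1/2]$, $y_i=1$ for the side $[1/2,1]$, and $y_i=z_i$ on $F$.

*The first round.* Let the rectangle be live, take $x$ from (2.3), and put $d_i=|x_i-y_i|$. For $i\notin F$ we have $d_i\le1/2$ and $p_i(x_i)\ge d_i/4$. If also $y_i\ne z_i$, then

$$|r_i|(1-d_i)+d_i/4<1/8.$$

The left side is affine in $d_i$ and is at least $1/8$ at $d_i=1/2$, so $|r_i|<1/8$. It is therefore at least $|r_i|+d_i/8$. Summing over all coordinates in (2.3) gives

$$A(y)>\frac\beta8\sum_{i\notin F}d_i+\sum_{i\in F}|w_i|d_i.\tag{4.1}$$

We have $\sum_id_i\ge\big||y|-k-\theta\big|$, and at most $2\Phi(F)$ indices of $F$ have $|w_i|<1/4$. Hence

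$$A(y)>\tfrac14\big||y|-k-\theta\big|-\tfrac12\Phi(F).$$

Summing (2.5) over the values of $|y|$, we find at most $CZe^{-\Phi(F)/4}$ live rectangles with uncut set $F$.

Let $\mathcal E$ be the event that (R1) and (R2) hold. It depends only on $s$. On $\mathcal E$, at least $M$ indices have $|w_i|\le1$, and their $a_i$ are conditionally independent and uniform on $[1,2]$. Each of them that belongs to $F_j$ adds at least $\ln(1+e^{-1})$ to $\Phi(F_j)$. Therefore, on $\mathcal E$,

$${\rm E}\big[e^{-\Phi(F_j)/4}\mid s,a_j\big]\le e^{-cM(a_j-1)}.$$

It follows that

$${\rm E}\Big[\sum_je^{-\Phi(F_j)/4};\ \mathcal E\Big]\le n\int_0^1e^{-cMv}dv\le C\sqrt n.$$

By Markov's inequality, the first round contributes $\lesssim Z\sqrt n$ live rectangles.

*Later rounds.* For $F=\emptyset$, (4.1) gives $A(y)>\beta\mu/8$. So at most $CnZe^{-\beta\mu/8}$ rectangles are live at the end of the first round.

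Fix an integer $\tau\ge1$ with $4^{-\tau}\le4\varepsilon$. A vertex of $V\cap S$ has at most one coordinate in the interior of its side. After $\tau$ rounds, $g^S-f\le4^{-\tau}/4\le\varepsilon$ at every such vertex, so every rectangle is fathomed.

Up to that time, a side containing neither 0 nor 1 has $p_i\ge2^{-\tau-2}$ throughout. A live rectangle has at most $2^{\tau-1}$ such sides. It is determined by these sides, its depth, and its ancestor at the end of the first round. Each such ancestor thus has $n^{O(1)}$ live descendants, and the later rounds contribute $o(Z)$.

*The lower bound.* Put

$$F^-=\{i\mid a_i\le1+n^{-1/2}\},\qquad F^+=\{i\mid a_i\le1+2n^{-1/2}\}.$$

With probability tending to one, at least $\sqrt n/2$ of the sets $F_j$ satisfy $F^-\subseteq F_j\subseteq F^+$.

On $\mathcal E$, the indices with $s_i\notin[0,3/2]$ have $|w_i|\ge c\sqrt n$, so

$${\rm E}[\Phi(F^+)\mid s]\le2n^{-1/2}\Phi([n])+o(1)\le C.$$

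For a constant $L\ge1$, the conditional probability that no $i\in F^-$ has $-L\le w_i<0$ is at most $(1-n^{-1/2})^{ML/2}\le e^{-cL}$. By taking $L$ large, we may assume, outside an event of arbitrarily small probability, that such an $i$ exists and that $\Phi(F^+)\le L$.

Let $F^-\subseteq F_j\subseteq F^+$ and $y\in Y(F_j,k,L)$. The point $y+\theta e_i$ satisfies (2.3) in the rectangle described by $F_j$ and $y$. This rectangle and all its ancestors are live, so LDB generates it. Lemma 2.2(b) gives at least $c_Le^{-L}Z$ such rectangles at each of at least $\sqrt n/2$ depths. ∎

### Parity subdivision

We now construct a rule that nearly attains Theorem 3.2. It postpones two groups of variables whose reduced costs have almost equal magnitude and opposite signs. A parity test then decides which group to cut first. Put

$$\Lambda=\ln n,\qquad W=\ln\frac M{3\Lambda^2},\qquad g=\lceil\Lambda e^W\rceil,\qquad m=ge^{-W},\qquad g_0=\lceil\log_2n\rceil.$$

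Thus $\Lambda\le m\le\Lambda+1$. By (R2) we can choose

- a set $G_+$ of $g$ indices with $W\le w_i\le W+1/\Lambda$;
- a set $G_-$ of $g$ indices with $W\le-w_i\le W+1/\Lambda$;
- a set $G_0$ of $g_0$ indices with $|w_i|\le1/\Lambda$.

Let $G$ be their union. Then $\Phi(G)=O(\Lambda)$. The inequalities $\ln(1+v)\ge v-v^2$ on $G_\pm$ and $\ln(1+e^{-|w|})\ge\ln2-|w|$ on $G_0$ give

$$e^{-\Phi(G)}\le C\,2^{-g_0}e^{-2m}.\tag{4.2}$$

The *pattern* of a $\theta$-rectangle is the 0–1 vector consisting of its labels, completed by $z$ on the free variables.

**Algorithm 2. Parity Subdivision**

*All cuts are made at $\theta$, and only live rectangles are cut. Within each group a fixed order is used.*

**Step 1.** *Cut the variables outside $G$.*

**Step 2.** *At each live rectangle with free set $G$ and pattern $y$, write $A(y)=jW+\rho$, where $j\ge0$ is an integer and $0<\rho\le W$.*

**Step 3.** *If $\rho>\mu W$, cut $G_+\cup G_-$ and then $G_0$.*

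**Step 4.** *If $\rho\le\mu W$, cut $G_0$ first. At each resulting rectangle, with pattern $y'$, cut $G_+$ and then $G_-$ if $|y'|+j-k$ is even. Otherwise cut $G_-$ and then $G_+$.*

If the groups do not exist or $\Gamma\ge\Delta$, use ω-subdivision instead. This does not happen on regular instances. Let $N_{\rm par}$ be the number of leaves.

**Theorem 4.4.** *On a regular instance, $N_{\rm par}\le CZn^{-\mu/2}\ln^2n$.*

*Proof.* By Lemma 4.1, a $\theta$-rectangle without free variables is fathomed, so the algorithm terminates. A live rectangle with pattern $y$ and witness $x$ has $A(y)\ge A(x)>0$, so Step 2 is well defined. By Lemma 2.2(a) and (4.2), the number of live rectangles cut in Step 1 is at most

$$n(n+1)\sqrt n\,Ze^{-\Phi(G)}\le CZ/\sqrt n.$$

Fix a rectangle of Step 2. For a witness $x$ of it or of a descendant, let $\nu$ be the number of indices in $G_+\cup G_-$ with $x_i=1-z_i$. Since $0<A(x)\le A(y)-\nu W$, we have $\nu\le j$. In particular $\big||y|-k\big|\le g_0+j+1$. By Lemma 2.2(a) and (4.2), the number of Step 2 rectangles with a given $j$ and with $A(y)>t$ is at most

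$$C(\Lambda+j)\,Z\,2^{-g_0}e^{-2m-t}.\tag{4.3}$$

Write $B(N,j)=\sum_{\nu=0}^jN^\nu/\nu!$, with $B(N,j)=0$ for $j<0$. This bounds the number of subsets with at most $j$ elements of an $N$-element set.

In Step 3, a live rectangle has at most $j$ labels in $G_+\cup G_-$ that differ from $z$. The subtree therefore has at most

$$(2g+2^{g_0})B(2g,j)\le2^{g_0+1}B(2g,j)\tag{4.4}$$

live rectangles.

In Step 4, once $G_0$ is cut, the fractional index of a witness lies in $G_+\cup G_-$. Then $0<A(x)\le A(y)-(\nu+\mu)W$, and $\rho\le\mu W$ gives $\nu\le j-1$.

Replace the fractional coordinate of the witness by its value in $z$. The resulting vector has $k+1$ ones if that index lies in $G_+$, and $k$ ones if it lies in $G_-$. Its number of ones is also congruent to $|y'|+\nu$ modulo 2. Hence, if $\nu=j-1$, the fractional index lies in whichever of $G_+$ and $G_-$ is cut first. After that group is cut, every witness has $\nu\le j-2$. The subtree therefore has at most

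$$2^{g_0}\big[1+gB(g,j-1)+gB(2g,j-2)\big]\tag{4.5}$$

live rectangles.

For $N\in\{g,2g\}$ and $i\in\{0,1,2\}$, exchanging the order of summation gives

$$\sum_{j\ge0}(\Lambda+j)e^{-jW}B(N,j-i)\le Ce^{-iW}\sum_{\nu\ge0}(\Lambda+\nu)\frac{(Ne^{-W})^\nu}{\nu!}\le C\Lambda e^{-iW}\exp(Ne^{-W}).$$

Multiply (4.4) by (4.3) with $t=(j+\mu)W$, multiply (4.5) by (4.3) with $t=jW$, and sum over $j$. The total is at most

$$CZ\Lambda\big[e^{-\mu W}+e^{-2m}+me^{-m}+me^{-W}\big].$$

The first term in the bracket is at most $Cn^{-\mu/2}\Lambda^{2\mu}$, and the others are $O(\Lambda^3/\sqrt n)$. Since $\mu\le1/2$, the theorem follows. ∎

The next theorem collects the results and implies (1.2).

**Theorem 4.5.** *Under (1.1), with $k=\lfloor\alpha n\rfloor$, the trees of Algorithm 1 for problem (P) satisfy*

$$Zn^{-\mu/2}\lesssim N^*\le N_{\rm par}\lesssim Zn^{-\mu/2}\ln^2n,\qquad N_\omega\asymp Zn^{(1-\mu)/2},\qquad N_{\rm LDB}\asymp Zn^{1/2}.$$

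*For each of these four quantities, and for $N_D^*$ with $2\le D=o(\sqrt n)$, the logarithm divided by $\sqrt n$ tends to $\pi\sqrt{\gamma/3}$ in probability.*

*Proof.* The displayed relations follow from Lemma 2.1 and Theorems 3.2, 4.2, 4.3 and 4.4. The limits follow from (2.4), Theorem 3.3 and $N_D^*\le N^*$. ∎

## 5. Conclusion

We have determined how far LDB can be improved on the random objectives of [14], for fractional budgets and fixed tolerances satisfying (1.1), with an optimal initial incumbent. For a half-integer budget, the sizes of the best tree, the ω-subdivision tree and the LDB tree are in the proportion

$$1\ :\ n^{1/2}\ :\ n^{3/4},$$

in probability and up to a factor $\ln^2n$ in the first entry. All three grow like $\exp((1+o(1))\pi\sqrt{\gamma n/3})$, and moment relaxations of degree $o(\sqrt n)$ do not lower this rate.

The results are asymptotic and concern subdivision into rectangles in the given variables. We do not know whether the factor $\ln^2n$ can be removed, or whether moment relaxations of degree $O(\sqrt n)$ permit trees of polynomial size.
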